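\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Prob}{P}

\begin{document}

\title{A Short Proof of Ultimate Boundedness for Rigidity-based
Flocking with Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gamonal, Beckers, Pappas and Colombo proposed a flocking controller for
double-integrator agents which compensates unknown forces with Gaussian
processes (GPs). We give a short, self-contained proof of its stability
guarantee. After a shift of the velocities, the energy of the flock is a
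strict Lyapunov function. For solutions that remain in a compact region whose
equilibria are infinitesimally and minimally rigid, and on which the unknown
forces have finite kernel norm, the error converges exponentially, with
prescribed probability, to a ball of radius proportional to the GP confidence
width. This gives the original ultimate bound for an explicit majorant of that
width. Two literal readings of the original theorem are false: an example
shows that the error need not tend to zero, and that the constant $\sqrt2$ is
not valid for every majorant.
\end{abstract}

\section{Introduction}\label{sec1}

A flock moves as one body although each member reacts only to its neighbors.
Reynolds described this behavior by rules of cohesion, separation and
alignment~\cite{reynolds}. For double-integrator agents these rules can be
realized by a distance potential on a rigid graph together with velocity
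consensus~\cite{deghat,sun}.

To cope with unknown forces, Gamonal, Beckers, Pappas and
Colombo~\cite{source} subtract from this controller the prediction of a
Gaussian process (GP) trained online. Their Theorem~1 asserts local
exponential convergence to the equilibrium set and, on a compact set $\Omega$,
the ultimate bound
\begin{equation}\label{claim}
\Prob\Big\{\|E(t)\|\le\sqrt2\max_{\Omega}\bar\Delta,\
\forall t\ge T_\epsilon\Big\}\ge\epsilon .
\end{equation}
Here $E$ collects the distance and velocity errors, and $\bar\Delta$ is a
bounded majorant of the final GP confidence width, not specified further. The
argument in~\cite{source} quotes a GP error bound and, as in~\cite{oh},
deforms the closed loop into an auxiliary system by a homotopy lemma
from~\cite{dorfler}. That lemma preserves the equilibria and the inertia of
the Jacobians, but it does not transfer a bound on the response to a
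disturbance.

The closest direct argument known to us is due to Suttner and
Sun~\cite[Lemma~4.1]{suttner}, for undisturbed agents with absolute velocity
damping. They add a small cross term to the energy, which is Chetaev's
trick~\cite{chetaev}, and check that three quadratic forms are positive
definite. We complete the square in that construction, that is, we evaluate
the energy at a shifted velocity. Positivity is then automatic, and one use of
Young's inequality gives an explicit rate and gain. No homotopy, linearization
or center manifold is needed. Shifted velocities are familiar from
backstepping designs for rigid formations~\cite{cai}. Here the shift serves
only the analysis, and the controller is unchanged.

We also prove the GP error bound, because its constant comes
from~\cite{srinivas}, where the noise is bounded, whereas the noise
in~\cite{source} is Gaussian. Our argument adapts the martingale method
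of~\cite{abbasi,chowdhury}, using likelihood ratios as in~\cite{emmenegger}
and a rescaled covariance as in~\cite{flynn}.

The result concerns solutions that remain in a compact region with rigid
equilibria. For these we obtain exponential convergence to a ball, and
\eqref{claim} as printed when $\bar\Delta$ is $\max\{1,\kappa\}$ times the
confidence width. The constant $\kappa$ is explicit and does not depend on the
GP. If $\kappa<4/3$, then \eqref{claim} holds for every majorant. We do not
prove \eqref{claim} for every majorant in general, nor convergence of the
error to zero under an inexact model, because both statements are false.

Section~\ref{sec2} describes the network and Section~\ref{sec3} the learning
model. The stability proof is in Section~\ref{sec4}. Section~\ref{sec5} gives
the counterexample and formations with $\kappa<4/3$.

\textbf{Notation:} $\|\cdot\|$ is the Euclidean norm or the induced operator
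norm. $\Prob$ and $\mathbb E$ are probability and expectation, $\varphi_S$ is
the density of $\mathcal N(0,S)$, and $u_+=\max\{u,0\}$.

\section{Agents on a rigid graph}\label{sec2}

Let $q,v\in\R^{dn}$ stack the positions and velocities of $n\ge d$ agents in
$\R^d$, $d\in\{2,3\}$. The agents are the vertices of a fixed, connected,
undirected graph with edge set $\mathcal E$. Its Laplacian $L$ has eigenvalues
$0<\lambda_2\le\dots\le\lambda_n$ besides zero, and $\Lap=L\otimes I_d$. For
an edge $(i,j)$ of desired length $d_{ij}$, put
\[
z_{ij}=q_i-q_j,\qquad e_{ij}=\|z_{ij}\|^2-d_{ij}^2 .
\]
The stacked vectors $z$ form a linear space $\mathcal Z$. The distance error
$e$ and the \emph{rigidity matrix} $R=\frac12\partial e/\partial q$ depend
only on $z$. The framework is \emph{infinitesimally and minimally rigid} at
$z$ if $\rank R=|\mathcal E|=dn-d(d+1)/2$.

Let $\Pi$ be the orthogonal projection of $\R^{dn}$ that subtracts the average
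over the agents. The velocity disagreement is $\delta=\Pi v$, and
$E=(e,\delta)$. We have $R\Pi=R$, $\Lap\Pi=\Pi\Lap=\Lap$ and
$\Lap\succeq\lambda_2\Pi$. The equilibrium set of~\cite{source} is
$\mathcal S=\{R^\top e=0,\ \delta=0\}$.

\begin{assumption}\label{as1}
$\K\subset\mathcal Z$ is compact, and the framework is infinitesimally and
minimally rigid at every $z\in\K$ where $R^\top e=0$.
\end{assumption}

This is the hypothesis of~\cite{source} on $\mathcal S$, imposed on a region
$\K$. Some restriction is unavoidable, since $\mathcal S$ contains states in
which all agents coincide and $R=0$. Over $\K$, the set $\mathcal S$ is
$\{E=0\}$. We let $r$ be the minimum of $\|e\|$ on the boundary of $\K$ in
$\mathcal Z$.

\begin{remark}\label{rem1}
Let $z^*$ be an infinitesimally and minimally rigid desired shape. Every
nearby configuration with the same edge lengths is congruent to
it~\cite{asimow}, and full row rank is an open condition. Hence a small
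compact neighborhood $\K$ of the shapes congruent to $z^*$ satisfies
Assumption~\ref{as1} and has $r>0$.
\end{remark}

Under Assumption~\ref{as1}, there is $\lambda>0$ with
$\|R^\top e\|^2\ge\lambda\|e\|^2$ on $\K$ (compare
\cite[Prop.~2.2]{suttner}). Indeed, such an inequality holds near any point
where $R^\top e\ne0$ and near any point where $R$ has full row rank, and $\K$
is compact. Thus $x=R^\top e/\lambda$ is a smooth function of $z$ which, for
some constants $b,h$, satisfies on $\K$
\begin{equation}\label{shift}
\begin{gathered}
\Pi x=x,\qquad e^\top Rx\ge\|e\|^2,\\
\|x\|\le b\|e\|,\qquad \|\partial x/\partial q\|\le h .
\end{gathered}
\end{equation}
Fix this or any other $x(z)$, smooth near $\K$, that
satisfies~\eqref{shift}, and set
\begin{equation}\label{const}
a=\frac{\lambda_2}{1+h+2b^2\lambda_n^2},\quad
\kappa=b+\frac1a,\quad C=\sqrt2\,(a\kappa)^2 .
\end{equation}

\section{Modeling the unknown dynamics with Gaussian processes}\label{sec3}

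Write $p_i=(q_i,v_i)$ and let $p$ stack these states. The agents obey
\begin{equation}\label{plant}
\dot q_i=v_i,\qquad \dot v_i=u_i+\hat f_i(p_i)+\rho_i(p_i),
\end{equation}
where $\hat f$ is known and $\rho$ is unknown. Let $\Omega\subset\R^{2dn}$ be
compact, with projection $\Omega_i$ on the state of agent $i$. From now on
$j\in\{1,\dots,dn\}$ indexes the scalar components of $\rho$, and $i$ is the
agent to which $j$ belongs.

The training data are states $p^{\{l\}}\in\Omega$ and measurements
$y^{\{l\}}=\rho(p^{\{l\}})+\sigma\xi^{\{l\}}$, with $\sigma>0$. The noise
$\xi^{\{l\}}\sim\mathcal N(0,I_{dn})$ is independent of the $\sigma$-algebra
$\F_l$ generated by the first $l$ states and the first $l-1$ measurements.
The states may depend on earlier noise, as they do in closed loop.

\begin{assumption}\label{as2}
At time $t$ the first $m(t)$ samples are in use, where $m$ is a given
nondecreasing function and $m(t)=\bar m\ge1$ for all $t\ge T$.
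\end{assumption}

\begin{assumption}\label{as3}
The kernel $k$ is continuous and is not identically zero on any $\Omega_i$.
Each $\rho_j$ has finite norm $\|\rho_j\|_k$ in the reproducing kernel
Hilbert space of $k$ on $\Omega_i$.
\end{assumption}

After $l$ samples, let $K_l$ be the Gram matrix of the inputs of agent $i$,
let $\mathbf k_l$ be the vector of their kernel values with $p_i$, and let
$Y_l$ be the vector of measurements of $\rho_j$. The GP
posterior~\cite{rasmussen} is\footnote{In~\cite{source}, $\sigma^2$ also
appears on the diagonal of the Gram matrix. We count it once, as is standard.}
\begin{align*}
\mu_{j,l}(p)&=\mathbf k_l^\top(K_l+\sigma^2I)^{-1}Y_l,\\
\var_{j,l}(p)&=k(p_i,p_i)-\mathbf k_l^\top(K_l+\sigma^2I)^{-1}\mathbf k_l .
\end{align*}
Let $\gamma_j>0$ be the maximum of $\frac12\ln\det(I+\sigma^{-2}K)$ over the
Gram matrices $K$ of $\bar m+1$ points of $\Omega_i$. For $\epsilon\in(0,1)$,
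the constants of~\cite{source} for the final data set are
\begin{gather*}
\alpha=1-\epsilon^{1/(dn)},\qquad \Lambda=\ln\frac{\bar m+1}{\alpha},\\
\beta_j=\big(2\|\rho_j\|_k^2+300\gamma_j\Lambda^3\big)^{1/2}.
\end{gather*}
The \emph{confidence width} and its maximum are
\[
W_l(p)=\Big(\sum_j\beta_j^2\var_{j,l}(p)\Big)^{1/2},\qquad
\Delta_l=\max_\Omega W_l .
\]
A \emph{majorant} in~\eqref{claim} is a bounded function
$\bar\Delta\ge W_{\bar m}$.

\begin{lemma}\label{gp}
Under Assumptions~\ref{as2} and~\ref{as3}, with probability at least
$\epsilon$,
\begin{equation}\label{event}
\|\rho(p)-\mu_l(p)\|\le\tfrac34W_l(p)\quad
\forall p\in\Omega,\ l\le\bar m .
\end{equation}
Moreover $\Delta_0\ge\dots\ge\Delta_{\bar m}\ge\underline\Delta$ for a
deterministic $\underline\Delta>0$.
\end{lemma}

\textit{Proof:} We omit $j$ where possible. Let $G_l=\sigma^{-2}K_l$, let
$\xi_l\in\R^l$ list the first $l$ noise values of component $j$, and put
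$Z_l=\xi_l^\top G_l(I+G_l)^{-1}\xi_l$.

\emph{Reduction to $Z_l$.} Let $\Phi$ map a function in the Hilbert space to
its values at the $l$ inputs, divided by $\sigma$. Then $G_l=\Phi\Phi^*$. With
$Q=(I+\Phi^*\Phi)^{-1}\preceq I$ and $k_p=k(p_i,\cdot)$, the posterior
formulas read
\[
\mu_l-\rho=Q(\Phi^*\xi_l-\rho),\qquad \var_l(p)=\langle k_p,Qk_p\rangle .
\]
Since $\Phi Q\Phi^*=G_l(I+G_l)^{-1}$, the Cauchy--Schwarz inequality for
$\langle\cdot,Q\,\cdot\rangle$ gives
\begin{equation}\label{cs}
|\mu_l(p)-\rho(p)|\le\big(\|\rho\|_k+\sqrt{Z_l}\big)\sqrt{\var_l(p)} .
\end{equation}
Adding a point increases $\Phi^*\Phi$. Hence $\ln\det(I+G_l)\le2\gamma$, and
$Q$ decreases with $l$ while $Q\succeq\exp(-2\gamma)I$. This proves the claim
on the $\Delta_l$, with
$\underline\Delta=\beta_1\exp(-\gamma_1)\max_{\Omega_1}\sqrt{k(p_1,p_1)}$.

\emph{A likelihood ratio.} Put $\tau=1+1/(2\gamma)$, $M_{j,0}=1$ and
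\[
M_{j,l}=\varphi_{I+\tau G_l}(\xi_l)\big/\varphi_I(\xi_l).
\]
Integrating out the last coordinate of $\varphi_{I+\tau G_l}$ leaves
$\varphi_{I+\tau G_{l-1}}$, so $\mathbb E[M_{j,l}\,|\,\F_l]=M_{j,l-1}$. Let
$U_l$ be $\prod_j(1-\alpha M_{j,l})_+$, stopped when it first vanishes. Given
$\F_l$ the factors are independent, so Jensen's inequality gives
$\mathbb E[U_l\,|\,\F_l]\ge U_{l-1}$. As $U_l\le1$,
\[
\Prob\{U_{\bar m}>0\}\ge\mathbb E\,U_{\bar m}\ge(1-\alpha)^{dn}=\epsilon .
\]
On this event $M_{j,l}<1/\alpha$ for all $j$ and all $l\le\bar m$.

\emph{The constants.} Every eigenvalue $\nu$ of $G_l$ satisfies
$\nu/(1+\nu)\le\ln(1+\nu)\le2\gamma$, so $1+\tau\nu\le2(1+\nu)$. Also
$\ln(1+\tau\nu)\le\tau\ln(1+\nu)$. Therefore
\begin{align*}
2\ln M_l&=\tau\,\xi_l^\top G_l(I+\tau G_l)^{-1}\xi_l-\ln\det(I+\tau G_l)\\
&\ge\tau\,(Z_l/2-2\gamma).
\end{align*}
On the above event, $1/\tau\le2\gamma$ and $\ln(\bar m+1)>2/3$ yield
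\[
Z_l\le4\gamma+8\gamma\ln(1/\alpha)\le8\gamma\Lambda\le18\gamma\Lambda^3 .
\]
By Cauchy--Schwarz,
$(\|\rho\|_k+\sqrt{Z_l})^2\le(\frac12+\frac{18}{300})\beta^2
\le\frac9{16}\beta^2$. Squaring~\eqref{cs} and summing over $j$
gives~\eqref{event}.\hfill$\square$

\section{Stable flocking under online learning}\label{sec4}

The control law of~\cite{source} is
\begin{equation}\label{law}
u=-\Lap v-R^\top e-\hat f(p)-\mu_{m(t)}(p).
\end{equation}
With the model error $w=\rho(p)-\mu_{m(t)}(p)$, the closed loop satisfies
\begin{equation}\label{loop}
\dot e=2R\delta,\qquad \dot\delta=-\Lap\delta-R^\top e+\Pi w .
\end{equation}
The energy $\frac12\|e\|^2+\|\delta\|^2$ dissipates only through $\delta$.
Replacing $\delta$ by $\delta+ax$ makes it dissipate through $e$ as well.

\begin{lemma}\label{iss}
Under Assumption~\ref{as1}, if $z\in\K$ and $\|w\|\le\bar w$ on $[t_0,t]$,
then
\[
\|E(t)\|\le C\exp(-a(t-t_0))\|E(t_0)\|+\sqrt2\,\kappa\,\bar w .
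\]
\end{lemma}

\textit{Proof:} Put
\[
s=\delta+ax,\qquad V=\tfrac12\|e\|^2+\|s\|^2,
\]
and $A=\Lap-a\,\partial x/\partial q$. Since $x$ is invariant under
translations, $\dot x=(\partial x/\partial q)\delta$, and \eqref{loop} becomes
\[
\dot e=2R(s-ax),\qquad \dot s=-R^\top e-A(s-ax)+\Pi w .
\]
We have $s^\top As\ge(\lambda_2-ah)\|s\|^2$ because $\Pi s=s$, and
$\|A\|\le2\lambda_n$ because $ah\le\lambda_2$. The terms $\pm e^\top Rs$ in
$\frac12\dot V$ cancel, so
\begin{align*}
\tfrac12\dot V&=-a\,e^\top Rx-s^\top As+a\,s^\top Ax+s^\top w\\
&\le-a\|e\|^2-(\lambda_2-ah)\|s\|^2\\
&\qquad+2ab\lambda_n\|e\|\|s\|+\|s\|\|w\| .
\end{align*}
Now $2b\lambda_n\|e\|\|s\|\le\frac12\|e\|^2+2b^2\lambda_n^2\|s\|^2$, and
$\lambda_2-ah-2ab^2\lambda_n^2=a$ by~\eqref{const}. Hence
\begin{equation}\label{decay}
\tfrac12\dot V\le-aV+\sqrt V\,\|w\| .
\end{equation}
Where $V>0$ this gives $\frac{d}{dt}\sqrt V\le-a\sqrt V+\bar w$. Integrating
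from $t_0$, or from the last zero of $V$, we get
\[
\sqrt{V(t)}\le\exp(-a(t-t_0))\sqrt{V(t_0)}+\bar w/a .
\]
Finally, $\|s-\delta\|\le ab\|e\|$ and $1+ab=a\kappa$ imply
\begin{equation}\label{equiv}
\sqrt V\le a\kappa\|E\|,\qquad \|E\|\le\sqrt2\,a\kappa\sqrt V,
\end{equation}
and the claim follows.\hfill$\square$

Let $\Omega_\K=\{p\in\Omega: z\in\K\}$. The two lemmas combine into the main
result.

\begin{theorem}\label{main}
Consider the agents~\eqref{plant} with the control law~\eqref{law} under
Assumptions~\ref{as1}--\ref{as3}. Let $\epsilon\in(0,1)$ and
$c>\frac34\kappa$. There is a deterministic time $T_\epsilon$, independent of
the initial state, such that with probability at least $\epsilon$ all of the
following hold.

(I) If the solution lies in $\Omega_\K$ on $[t_0,t]$, then
\begin{equation}\label{transient}
\begin{split}
\|E(t)\|\le{}&C\exp(-a(t-t_0))\|E(t_0)\|\\
&+\tfrac34\sqrt2\,\kappa\,\Delta_{m(t_0)} .
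\end{split}
\end{equation}

(II) If the solution lies in $\Omega_\K$ on $[T,\infty)$, then
\begin{equation}\label{ultimate}
\|E(t)\|\le\sqrt2\,c\,\Delta_{m(T)}\qquad\forall t\ge T_\epsilon .
\end{equation}

(III) If $p(t_0)\in\Omega_\K$ and the right side of~\eqref{transient} at
$t=t_0$ is less than $r$, then $z$ remains in $\K$ for as long as the solution
remains in $\Omega$.

In particular, suppose that the solution almost surely lies in $\Omega_\K$ on
$[T,\infty)$. Then \eqref{claim} holds, for a suitable $T_\epsilon$, with the
majorant $\bar\Delta=\max\{1,\kappa\}W_{m(T)}$. If $\kappa<4/3$, it holds with
every majorant.
\end{theorem}

\begin{remark}
We read the words ``on $\Omega$'' in~\cite{source} as saying that the solution
remains in $\Omega$, since nothing is assumed about $\rho$ elsewhere. If
Assumption~\ref{as1} holds for the set $\K$ of all relative positions
occurring in $\Omega$, then $\Omega_\K=\Omega$, and (I) and (II) need neither
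a small initial error nor a small model error. If only the desired shape is
known to be rigid, Remark~\ref{rem1} and (III) give the local statement.
\end{remark}

\textit{Proof:} Work on the event~\eqref{event}. There
$\|w\|\le\frac34\Delta_{m(t_0)}$ at all times after $t_0$ at which
$p\in\Omega$, so Lemma~\ref{iss} gives (I). For (II), apply (I) with $t_0=T$
and choose $T_\epsilon\ge T$ such that
\[
C\exp(-a(T_\epsilon-T))\max_\Omega\|E\|
\le\sqrt2\,(c-\tfrac34\kappa)\,\underline\Delta .
\]
For (III), at a first exit time from $\K$ we would have $\|e\|\ge r$, while
(I) gives $\|E\|<r$. The last two assertions follow from (II) with $c=\kappa$
and $c=1$.\hfill$\square$

\begin{remark}
Convergence to $\mathcal S$ itself holds when the model error vanishes with
$E$. Suppose that $z\in\K$ and $\|w\|\le\vartheta\|E\|$ along the solution,
with $\sqrt2\kappa\vartheta<1$. Then \eqref{decay} and~\eqref{equiv} show that
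$E\to0$ exponentially at the rate $a(1-\sqrt2\kappa\vartheta)$.
\end{remark}

\begin{remark}
In the local statement, a small model error is needed only for the value of
the constant. Let the solution remain in $\Omega$, with $z(T)\in\K$ and
$C\|E(T)\|<r/2$. If $\frac34\sqrt2\kappa\Delta_{m(T)}\le r/2$, then (III) and
(II) apply. Otherwise \eqref{ultimate} holds trivially with
$c=\frac{3\kappa}{2r}\max_\Omega\|E\|$.
\end{remark}

\section{Examples}\label{sec5}

The first example shows that the constant in~\eqref{ultimate} must depend on
the formation. The second gives formations for which $c=1$ is allowed.

\subsection{Two Agents in the Plane}

Let $n=d=2$, with one edge of desired length $D\in(0,1)$. Fix
$\epsilon\in(0,1)$ and $0<\theta\le D^2$. Writing $q_{i,1}$ for the first
coordinate of $q_i$, take $\hat f=0$ and
\begin{gather*}
k(p_i,p_i')=q_{i,1}\,q_{i,1}',\qquad \rho_i(p_i)=(\theta q_{i,1},0),\\
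\Omega=\{\|q_i\|\le D,\ \|v_i\|\le D,\ \|q_1-q_2\|\ge D/2\}.
\end{gather*}
Let $T=0$ and $\bar m=1$, with the sample recorded beforehand at
$q_1=-q_2=(0,D/2)$, $v=0$. Every framework in $\Omega$ is infinitesimally and
minimally rigid, and the four components of $\rho$ have kernel norms
$\theta,0,\theta,0$. Thus all the assumptions hold with $\Omega_\K=\Omega$.

The kernel vanishes at the training inputs. Whatever the noise, the posterior
mean is therefore zero and the variances are at most $D^2$. Since
$\gamma_j\le\frac12\ln(1+2D^2/\sigma^2)$, we can choose $\sigma$ so large that
$300\gamma_j\Lambda^3\le\theta^2$. Then $\sum_j\beta_j^2\le8\theta^2$, so
\[
\sqrt2\,\Delta_1\le4\theta D .
\]

Start the agents at rest at $q_1=-q_2=(D/2,0)$, a point of $\mathcal S$. By
symmetry and uniqueness, $q_1=-q_2=(\zeta/2,0)$ at all times, where
\[
\ddot\zeta=-2\dot\zeta-2\zeta\,(e-\theta/2),\qquad e=\zeta^2-D^2 .
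\]
The function $H=\dot\zeta^2+(e-\theta/2)^2$ satisfies $\dot H=-4\dot\zeta^2$
and $H(0)=\theta^2/4$. Hence $D\le\zeta\le\sqrt2D$ and
$|\dot\zeta|\le\theta/2$, so the solution stays in $\Omega$. LaSalle's
invariance principle gives $\dot\zeta\to0$ and $e\to\theta/2$. Consequently
\[
\lim_{t\to\infty}\|E(t)\|=\frac\theta2\ge\frac1{8D}\,\sqrt2\,\Delta_1 .
\]
The solution does not converge to $\mathcal S$. For $D<1/8$ and
$\bar\Delta=W_1$, the event in~\eqref{claim} has probability zero for every
$T_\epsilon$. Letting $D\to0$ shows that no universal constant can replace
$\sqrt2$. Since $\theta$ can be arbitrarily small, restricting to a smaller
neighborhood of $\mathcal S$ does not help.

\subsection{Triangles and Tetrahedra}

Near an infinitesimally and minimally rigid desired shape we may
satisfy~\eqref{shift} with
\[
x=R^+e,\qquad R^+=R^\top(RR^\top)^{-1},\qquad b=\max_\K\|R^+\| .
\]
Where $e=0$, the Jacobian $\partial x/\partial q=2R^+R$ has norm $2$.
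Moreover, $\|R^+\|$ is inversely proportional to the size of the shape. So
$\kappa$ is arbitrarily close to $3/\lambda_2$ if the shape is dilated enough
and $\K$ is a small enough neighborhood as in Remark~\ref{rem1}. This gives
$\kappa<4/3$ whenever $\lambda_2>9/4$.

For instance, take an equilateral triangle in $\R^2$ or a regular tetrahedron
in $\R^3$ with side $D>10$. Then $\lambda_2=\lambda_n=n\in\{3,4\}$. At the
desired shape $RR^\top=D^2(I+\frac12N^\top N)\succeq D^2I$, where $N$ is the
unsigned vertex--edge incidence matrix. On a small neighborhood $\K$ we may
thus take $b=0.1$ and $h=2.1$, and
\[
\kappa=0.1+(3.1+0.02\,n^2)/n<1.2 .
\]
For solutions that remain in $\Omega_\K$, the bound~\eqref{claim} then holds
with every majorant.

\section{Conclusions}

Evaluating the energy at a shifted velocity reduces the stability analysis of
the controller of~\cite{source} to the scalar inequality~\eqref{decay}. For
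solutions that remain in a compact region with infinitesimally and minimally
rigid equilibria, this gives exponential convergence, with prescribed
probability, to a ball proportional to the GP confidence width. In general the
ball cannot be replaced by a point, and the constant of proportionality cannot
be independent of the formation.

\end{document}
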